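\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{Universal minimality and the delay of\\ total variation flow on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a graph, the Rudin-Osher-Fatemi (ROF) minimizer $u_\alpha$ minimizes all functionals $\sum_v\varphi(u(v))$, $\varphi$ convex, in a neighbourhood of the datum. The total variation flow at time $t=\alpha$ in general does not. We show that the flow catches up after a dilation of time: at $t=\kappa\alpha$ it is at least as good as $u_\alpha$ for every datum and every convex $\varphi$. On a graph with maximum degree $\Delta$ and Cheeger constant $h$ one can take $\kappa=2\sqrt{\Delta/h}-1$, regardless of the number of vertices. This bound is best possible, including the constants. We also prove that a large dilation is needed for images. On the $N\times N$ pixel grid the smallest admissible $\kappa$ lies between two positive powers of $N$. Hence flow and regularization are not equivalent there even up to a constant factor in time.
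\end{abstract}

\section{Introduction}\label{sec:intro}
For a signal on a path, total variation (TV) regularization, TV flow and the taut string algorithm return the same output \cite{MG,SWBMW}, and this output minimizes many convex functionals at once. Kirisits, Setterqvist and Scherzer \cite{KSS} examined how much of this survives on a connected graph $G=(V,E)$. Put
$$J(u)=\sum_{\{v,w\}\in E}|u(v)-u(w)|.$$
For a datum $f\in\R^V$ let $u_\alpha$ solve the Rudin-Osher-Fatemi (ROF) problem
\begin{equation}\label{eq:rof}
\min_{u\in\R^V}\ \frac12\|f-u\|_2^2+\alpha J(u),
\end{equation}
and let $u(t)$ be the TV flow,
\begin{equation}\label{eq:flow}
u'(t)\in-\partial J(u(t))\quad\text{for a.e. }t>0,\qquad u(0)=f.
\end{equation}
Given a convex $\varphi:\R\to\R$, write $\Phi(u)=\sum_{v\in V}\varphi(u(v))$. The universal minimality theorem \cite[Thm.~3.2]{KSS} states that
\begin{equation}\label{eq:kss}
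\Phi(u_\alpha)=\min_{x\in f-\alpha\partial J(0)}\Phi(x)\qquad\text{for every convex }\varphi .
\end{equation}
As $u(\alpha)$ is one of the competitors, $\Phi(u_\alpha)\le\Phi(u(\alpha))$. An example on the $3\times3$ grid shows that $u(\alpha)$ can differ from $u_\alpha$, so that the flow does not share property \eqref{eq:kss}, see \cite[Thm.~5.3]{KSS}.

Property \eqref{eq:kss} has been extended to weighted graphs and to the continuous anisotropic model in \cite{KS}. Sufficient conditions for $u(\alpha)=u_\alpha$ are given in \cite{BBCN,BGMEC,KSS,LMM}. The time at which the flow becomes stationary is bounded in \cite{BBCN,MST}, from below by a dual norm of the datum and from above by its $\ell^2$-norm times a Poincar\'e constant. For a discrete load balancing process resembling \eqref{eq:flow}, the balancing time is bounded in \cite{Ghosh} by a multiple of the initial imbalance divided by the Cheeger constant. We are not aware of a result which extends \eqref{eq:kss} to the flow when the two filters differ, or which determines how far the flow can lag behind. These are the subjects of this article.

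Our first result, Theorem \ref{thm:main}, makes the comparison two-sided. There is a smallest number $\kappa=\kappa(G)$, which we call the \emph{delay} of $G$, such that
\begin{equation}\label{eq:sandwich}
\Phi(u(\kappa\alpha))\ \le\ \min_{x\in f-\alpha\partial J(0)}\Phi(x)\ =\ \Phi(u_\alpha)\ \le\ \Phi(u(\alpha))
\end{equation}
for all $f$, all $\alpha\ge0$ and all convex $\varphi$. The proof uses the complete accretivity of $\partial J$, in the sense of B\'enilan and Crandall \cite{BC}, to reduce \eqref{eq:sandwich} to a question about extinction times.

The main work is to find the size of the delay. Let $\Delta$ be the maximum degree and $h$ the Cheeger constant of $G$. An estimate of the type in \cite{Ghosh} leads to $\kappa\le\Delta/h$. We show that the correct order is the square root of this ratio. More precisely, the following holds.
\begin{itemize}
\item Every graph satisfies $\kappa(G)\le2\sqrt{\Delta/h}-1$. For each $\rho>2$ the supremum of $\kappa(G)$ over all graphs with $\Delta/h\le\rho$ is exactly $2\sqrt\rho-1$ (Theorems \ref{thm:upper} and \ref{thm:sharp}).
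\item There is a second sharp bound, in terms of the $\ell^1$-norm of the datum, whose constant is a Wallis product. It implies $\kappa(G)\le\min\{2\sqrt{|E|},|V|\}-1$.
\item On the $N\times N$ Cartesian graph, $cN^{1/162}\le\kappa\le2\sqrt{2N}-1$ with an absolute constant $c>0$ (Theorem \ref{thm:grid}). Thus the nonequivalence found in \cite{KSS} cannot be repaired by any dilation of time that is independent of the image size.
\end{itemize}

Section \ref{sec:tv} fixes the notation and records some facts about $\partial J$. In Section \ref{sec:min} we prove \eqref{eq:sandwich}. Section \ref{sec:comp} contains the upper bounds for the delay, followed by the lower bounds. The construction behind the result for Cartesian graphs is carried out in the appendix.

\section{Total variation on graphs}\label{sec:tv}
Graphs are finite, simple, unweighted and connected, with $n=|V|\ge2$. Instead of orienting the edges we use antisymmetric \emph{edge functions}, $H(v,w)=-H(w,v)$, and call $H(v,w)$ the value of $H$ from $v$ to $w$. The divergence $\dv H(v)=\sum_{w\sim v}H(w,v)$ satisfies
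\begin{equation}\label{eq:parts}
\langle u,\dv H\rangle=\sum_{\{v,w\}\in E}H(w,v)\,\bigl(u(v)-u(w)\bigr).
\end{equation}
Let $\B_1$ be the set of edge functions with $\|H\|_\infty\le1$, and let
$$\B_{1,u}=\{H\in\B_1:\ H(w,v)=1\text{ whenever }w\sim v\text{ and }u(w)<u(v)\}.$$
Then $\partial J(u)=\dv\B_{1,u}$, and in particular $\partial J(0)=\dv\B_1$, see \cite[Lem.~2.1]{KSS}. On functions of mean zero we use the norm
$$\|g\|_*=\min\{\|Z\|_\infty:\ \dv Z=g\},$$
whose unit ball is $\partial J(0)$. The number of edges between disjoint sets $A,B\subset V$ is denoted by $e(A,B)$. The perimeter and the Cheeger constant are
$$P(A)=e(A,V\setminus A),\qquad h=\min_{0<|A|\le n/2}\frac{P(A)}{|A|}.$$
Note that $0<h\le\Delta$.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item If $g$ has mean zero, then $|\sum_{v\in A}g(v)|\le\|g\|_*P(A)$ for all $A\subset V$.
\item If $H\in\B_{1,u}$ and $\min_Au>\max_{V\setminus A}u$, then $\sum_{v\in A}\dv H(v)=P(A)$.
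\item If $H\in\B_{1,u}$, $\tilde H\in\B_{1,\tilde u}$ and $\psi:\R\to\R$ is nondecreasing, then
$$\langle\psi(u-\tilde u),\dv(H-\tilde H)\rangle\ge0 .$$
This item does not require the graph to be connected.
\end{enumerate}
\end{lemma}
\begin{proof}
For items 1 and 2 insert the indicator function of $A$ in \eqref{eq:parts}. For item 3 let $d=u-\tilde u$ and consider an edge with $d(v)>d(w)$. Then $u(v)>u(w)$ or $\tilde u(v)<\tilde u(w)$. Hence $H(w,v)=1$ or $\tilde H(w,v)=-1$, and in both cases $(H-\tilde H)(w,v)\ge0$. So every term in the corresponding sum \eqref{eq:parts} is nonnegative.
\end{proof}

\begin{remark}\label{rem:ae}
Two Lipschitz functions of $t$ have the same derivative almost everywhere on the set where they agree. In particular, for almost every $t$, the maximum of finitely many Lipschitz functions has the same derivative as each function attaining it.
\end{remark}

\section{Universal minimality of the TV flow}\label{sec:min}
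Let $\bar f$ be the constant function with the same mean as $f$. We recall some facts from \cite[Prop.~3.1, Thm.~4.1, Prop.~4.2]{KSS}. The solution $u_\alpha$ of \eqref{eq:rof} is the unique element of least $\ell^2$-norm in $f-\alpha\partial J(0)$. Therefore
\begin{equation}\label{eq:rofext}
u_\alpha=\bar f\quad\Longleftrightarrow\quad\alpha\ge\|f-\bar f\|_* .
\end{equation}
Problem \eqref{eq:flow} has a unique Lipschitz solution $u(t)=S_tf$. It preserves the mean and equals $\bar f$ from some finite time on. We call the first such time the \emph{extinction time} $T(f)$. Integration of \eqref{eq:flow} gives
\begin{equation}\label{eq:reach}
S_tf\in f-t\,\partial J(0),
\end{equation}
so $T(f)\ge\|f-\bar f\|_*$. By uniqueness, $T(\lambda f+c)=\lambda T(f)$ for $\lambda>0$ and constant $c$.

\begin{definition}
The \emph{delay} of $G$ is
$$\kappa(G)=\sup_{f\ne\bar f}\frac{T(f)}{\|f-\bar f\|_*}=\sup_{g\in\partial J(0)}T(g).$$
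\end{definition}
Thus $\kappa(G)\ge1$, and Theorem \ref{thm:upper} below shows that $\kappa(G)$ is finite. Although it only involves the moments at which the two filters become stationary, the delay governs their entire evolution.

\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}
\item For all $f\in\R^V$, $\alpha\ge0$, $t\ge\kappa(G)\alpha$ and all convex $\varphi:\R\to\R$,
$$\Phi(u(t))\le\min_{x\in f-\alpha\partial J(0)}\Phi(x)=\Phi(u_\alpha)\le\Phi(u(\alpha)).$$
\item Let $C\ge0$, and suppose that one strictly convex $\varphi$ satisfies $\Phi(u(C\alpha))\le\Phi(u_\alpha)$ for all $f$ and $\alpha$. Then $C\ge\kappa(G)$.
\item We have $u(\alpha)=u_\alpha$ for all $f$ and $\alpha$ if and only if $\kappa(G)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode
\begin{enumerate}
\item The equality and the last inequality follow from \eqref{eq:kss} and \eqref{eq:reach}. For the first inequality we use the contraction property
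\begin{equation}\label{eq:contr}
\Phi(S_tf-S_tg)\le\Phi(f-g),\qquad f,g\in\R^V,
\end{equation}
which is a special case of \cite{BC}. For smooth $\varphi$ it holds because the left-hand side has a nonpositive derivative, by item 3 of Lemma \ref{lem:basic} with $\psi=\varphi'$. The general case follows by mollifying $\varphi$.

Let $x=f-g$ with $g\in\alpha\partial J(0)$. Then $\bar g=0$ and $T(g)\le\kappa(G)\alpha\le t$. Hence $S_tg=0$, and \eqref{eq:contr} reads $\Phi(u(t))\le\Phi(x)$.
\item Take $\alpha=\|f-\bar f\|_*$. Then $\Phi(u(C\alpha))\le\Phi(\bar f)$ by \eqref{eq:rofext}. The flow preserves the mean, so the equality case of Jensen's inequality gives $u(C\alpha)=\bar f$. That is, $T(f)\le C\|f-\bar f\|_*$.
\item If $\kappa(G)=1$, item 1 yields $\|u(\alpha)\|_2\le\|u_\alpha\|_2$. By \eqref{eq:reach} and the uniqueness of the element of least norm, $u(\alpha)=u_\alpha$. The converse follows from item 2.\qedhere
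\end{enumerate}
\end{proof}

\begin{remark}
In particular, $\|u(\kappa\alpha)\|_p\le\|u_\alpha\|_p\le\|u(\alpha)\|_p$ for $1\le p\le\infty$. The price paid by the flow is a larger neighbourhood of the datum: $u(\kappa\alpha)$ is only guaranteed to lie in $f-\kappa\alpha\,\partial J(0)$.
\end{remark}

\section{Quantitative comparison of TV regularization and TV flow}\label{sec:comp}
We now estimate the delay, first from above and then from below.

\subsection{Upper bounds for the delay}
The idea is that a set on which $u(t)$ is large must have a large perimeter, since its mass has entered through its boundary. A superlevel set of large perimeter, however, loses mass quickly. The next lemma integrates the resulting differential inequality.

\begin{lemma}\label{lem:ode}
Let $y:[0,T]\to[0,\infty)$ be Lipschitz and let $\gamma:[0,\infty)\to(0,\infty)$ be nondecreasing. If $-y'(t)\ge\gamma\bigl(y(t)/(1+t)\bigr)$ for a.e.\ $t$, then
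$$\log(1+T)\le\int_0^{y(0)}\frac{dz}{z+\gamma(z)} .$$
\end{lemma}
\begin{proof}
The function $z=y/(1+t)$ satisfies $-(1+t)z'=z-y'\ge z+\gamma(z)$. In particular it is decreasing. Divide by $(1+t)(z+\gamma(z))$, integrate over $[0,T]$ and change variables.
\end{proof}

For $k\in\mathbb N$ define the Wallis product
$$W_k=\prod_{j=1}^k\frac{2j}{2j-1}.$$
It satisfies $W_k\sim\sqrt{\pi k}$. Moreover $W_k\le2\sqrt k$, as $2j/(2j-1)\le\sqrt{j/(j-1)}$ for $j\ge2$.

\begin{theorem}\label{thm:upper}\leavevmode
\begin{enumerate}
\item $\kappa(G)\le2\sqrt{\Delta/h}-1$.
\item If $k\in\mathbb N$ and $\|f-\bar f\|_1\le2k\|f-\bar f\|_*$, then $T(f)\le(W_k-1)\|f-\bar f\|_*$. Consequently, $\kappa(G)\le\min\{2\sqrt{|E|},n\}-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\bar f=0$ and $\|f\|_*=1$. Then $\|u(t)\|_*\le1+t$ by \eqref{eq:reach}, and so
\begin{equation}\label{eq:mass}
\Bigl|\sum_{v\in A}u(t)(v)\Bigr|\le(1+t)P(A)\qquad\text{for all }A\subset V.
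\end{equation}
\begin{enumerate}
\item Let $y(t)=\|u(t)\|_\infty$ and $t<T(f)$. Choose the sign so that the set $A=\{v:\pm u(t)(v)=y(t)\}$ is nonempty. Since $u(t)$ has mean zero, $|A|\,y(t)\le(n-|A|)\,y(t)$. Thus $|A|\le n/2$. Remark \ref{rem:ae}, item 2 of Lemma \ref{lem:basic} and \eqref{eq:mass} give
\begin{equation}\label{eq:supdecay}
-y'(t)=\frac{P(A)}{|A|}\ge\max\Bigl\{h,\frac{y(t)}{1+t}\Bigr\}\qquad\text{for a.e. }t<T(f).
\end{equation}
As $y(0)\le\Delta$, Lemma \ref{lem:ode} yields
$$\log(1+T(f))\le\int_0^h\frac{dz}{z+h}+\int_h^\Delta\frac{dz}{2z}=\log\Bigl(2\sqrt{\Delta/h}\Bigr).$$
\item Let $y(t)=\sum_v\max\{u(t)(v),0\}=\frac12\|u(t)\|_1$ and $A=\{v:u(t)(v)>0\}$. For a.e.\ $t<T(f)$ we obtain in the same way that $-y'(t)=P(A)\ge y(t)/(1+t)$. Since $P(A)$ is a positive integer, Lemma \ref{lem:ode} applies with $\gamma(z)=\max\{1,\lceil z\rceil\}$. Because $y(0)\le k$,
$$\log(1+T(f))\le\sum_{j=1}^k\int_{j-1}^j\frac{dz}{z+j}=\log W_k .$$
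Finally, \eqref{eq:mass} at $t=0$ shows that $k=\max_AP(A)$ is admissible for every $f$. This number is at most $\min\{|E|,n^2/4\}$.\qedhere
\end{enumerate}
\end{proof}

\begin{remark}
By item 1, \eqref{eq:sandwich} holds with one constant for all members of an expander family. For such graphs the two filters are equivalent up to a bounded dilation of time, as measured by every functional $\Phi$.
\end{remark}

\subsection{Negative results}
All examples below exploit the same effect. Large values of the datum can drive mass into a set from which it must later be removed again.

\subsubsection{Sharpness of the upper bounds}
\begin{lemma}\label{lem:layers}
Let $V$ be partitioned into nonempty layers $V_0,\dots,V_k$, so that every edge lies within a layer or joins consecutive layers. Let $Z\in\B_1$ equal $1$ on all edges from $V_{j-1}$ to $V_j$, $1\le j\le k$. Assume that $f=\dv Z$ takes a constant value $f_j$ on $V_j$ for $1\le j\le k$, where $f_1>\dots>f_k>f_{k+1}:=0$. Let $D_1,\dots,D_k>0$ satisfy
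\begin{equation}\label{eq:D}
e(A,V\setminus V_j)-e(A,V_j\setminus A)\le D_j|A|\qquad\text{for all }A\subset V_j .
\end{equation}
Then $\|f\|_*=1$ and
$$1+T(f)\ge\prod_{j=1}^k\frac{D_j+f_j}{D_j+f_{j+1}} .$$
\end{lemma}
\begin{proof}
The sum of $f$ over $V_k$ is $P(V_k)$, which gives $\|f\|_*=1$. Write $u'=-\dv H$ with $H\in\B_{1,u}$, and use $\tau=1+t$ as the time variable. Let $m_j=\min_{V_j}u$, and let $A\subset V_j$ be the set where this minimum is attained. On edges from $V_j\setminus A$ to $A$ we have $H=-1$. Hence, almost everywhere,
$$|A|\,m_j'=-\sum_{v\in A}\dv H(v)\ge e(A,V_j\setminus A)-e(A,V\setminus V_j)\ge-D_j|A| .$$

Put $\tau_1=1$ and $\tau_{j+1}=\tau_j(D_j+f_j)/(D_j+f_{j+1})$. We claim that, for $1\le j\le k$, we have $u=\tau_jf$ on $V_j\cup\dots\cup V_k$ at time $\tau_j$. This is clear for $j=1$. If it holds for $j$, then
\begin{equation}\label{eq:above}
m_j\ge\tau_jf_j-D_j(\tau-\tau_j)>\tau f_{j+1}\qquad\text{for }\tau_j\le\tau<\tau_{j+1}.
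\end{equation}
Suppose that $j<k$, and let $U=V_{j+1}\cup\dots\cup V_k$ and $d=u-\tau f$. Then $d'=-\dv(H+Z)$. The inequality $m_j>\max_{V_{j+1}}u$ holds at time $\tau_j$, and as long as it persists, $H+Z$ vanishes on the edges entering $U$. On the subgraph induced by $U$ we have $-Z\in\B_{1,\tau f}$. By item 3 of Lemma \ref{lem:basic}, $\sum_Ud^2$ does not increase during this period, so $d=0$ on $U$. By \eqref{eq:above} and continuity, the period cannot end before $\tau_{j+1}$. This proves the claim for $j+1$.

For $j=k$, \eqref{eq:above} shows that $u\neq0=\bar f$ for $\tau_k\le\tau<\tau_{k+1}$. Thus $1+T(f)\ge\tau_{k+1}$.
\end{proof}

\begin{theorem}\label{thm:sharp}\leavevmode
\begin{enumerate}
\item For every $\rho>2$,
$$\sup\{\kappa(G):\ \Delta(G)/h(G)\le\rho\}=2\sqrt\rho-1 .$$
\item For no $k$ can $W_k-1$ be replaced by a smaller constant in item 2 of Theorem \ref{thm:upper}.
\item There are arbitrarily large graphs with $\kappa(G)\ge n^{0.47}$.
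\end{enumerate}
\end{theorem}
\begin{proof}
For item 1 we attach a tree to an expander. By Bollob\'as \cite{Bol}, for every large $d$ there are arbitrarily large $d$-regular graphs with Cheeger constant at least $d/2-\sqrt d$. Put $a=\lceil(d+1)/\rho\rceil$, and take $d$ so large that $d/2-\sqrt d>a+1$. Let $k=d-a$ and $f_j=d-j$ for $1\le j\le k$.

Form a tree with levels $V_k,\dots,V_1$ and one further level of leaves. The level $V_k$ consists of the root, which has $f_k=a$ children. For $1\le j<k$ every vertex of $V_j$ has $f_j+1$ children. Identify the leaves with distinct vertices of one of the above $d$-regular graphs, whose vertex set we call $V_0$. The resulting graph $G$ has $\Delta=d+1$. Let $Z=1$ on the tree edges in the direction of the root, and $Z=0$ on all other edges. Then $f=\dv Z$ equals $f_j$ on $V_j$ and takes the values $0$ and $-1$ on $V_0$.

To estimate $h$, let $|A|\le n/2$, $A_0=A\cap V_0$, $s=n-|V_0|$ and $\theta=(|V_0|-s)/n$. The number of tree edges leaving $A$ is at least $\sum_Af\ge a|A\setminus V_0|-|A_0|$. Since $|V_0\setminus A_0|\ge(|V_0|-s)/2\ge\theta|A_0|$, at least $\theta(d/2-\sqrt d)|A_0|$ other edges leave $A$. If $V_0$ is large enough, then $\theta(d/2-\sqrt d)\ge a+1$, and thus $P(A)\ge a|A|$. Hence $\Delta/h\le\rho$.

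The vertices of $V_j$ have degree at most $f_j+2$, so \eqref{eq:D} holds with $D_j=f_j+2$. Lemma \ref{lem:layers} gives
$$1+\kappa(G)\ge\frac{2a+2}{a+2}\prod_{i=a+1}^{d-1}\frac{2i+2}{2i+1}.$$
The right-hand side tends to $2\sqrt\rho$ as $d\to\infty$. Together with Theorem \ref{thm:upper} this proves item 1.

For items 2 and 3 let each layer $V_j$ be a clique with $\mu_j\ge2$ vertices. Join $V_{j-1}$ to $V_j$ by $c_j$ edges, and put $c_{k+1}=0$. We distribute these edges evenly: for two vertices of one layer, the numbers of neighbours in a given adjacent layer differ by at most one. Let $q^-(v)$ and $q^+(v)$ be the difference and the sum of the numbers of neighbours of $v$ in the preceding and the following layer. Within a layer, each of $q^\pm$ varies by at most $2$.

Set $Z=1$ from $V_{j-1}$ to $V_j$, and $Z(v,w)=(q^-(v)-q^-(w))/\mu_j$ inside $V_j$. Then $Z\in\B_1$, and on each layer $\dv Z$ equals the mean of $q^-$. Moreover, for $A\subset V_j$, $j\ge1$,
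$$e(A,V\setminus V_j)-\frac{c_j+c_{j+1}}{\mu_j}|A|=\frac1{\mu_j}\sum_{v\in A}\sum_{w\in V_j\setminus A}\bigl(q^+(v)-q^+(w)\bigr)\le e(A,V_j\setminus A).$$
So Lemma \ref{lem:layers} applies with $f_j=(c_j-c_{j+1})/\mu_j$ and $D_j=(c_j+c_{j+1})/\mu_j$, provided that the $f_j$ are positive and strictly decreasing. It yields
\begin{equation}\label{eq:cliques}
1+T(f)\ge\prod_{j=1}^k\frac{2c_j}{c_j+c_{j+1}+\mu_jf_{j+1}} .
\end{equation}

For item 2 take $c_j=k+1-j$ and $\mu_j=R^{j+1}$ with an integer $R>k$, and join consecutive layers by matchings. Then $f_j=1/\mu_j$ and $\|f\|_1=2k$. The product in \eqref{eq:cliques} tends to $W_k$ as $R\to\infty$.

For item 3 take $k\ge2$, $c_j=4^{k-j}$ and $\mu_j=2^k$. Consecutive layers are joined by edge-disjoint perfect matchings and part of one more. The last two factors in \eqref{eq:cliques} are $4/3$ and $2$, and all others are $32/23$. Hence $1+\kappa(G)\ge(32/23)^k$. The assertion follows from $n=(k+1)2^k$ and $\log_2(32/23)>0.476$.
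\end{proof}

\subsubsection{Polynomial delay on Cartesian graphs}
The preceding examples were built for the purpose and have large degrees. We now show that the delay is also unbounded on the graphs used in imaging. Let $Q_N$ be the $N\times N$ Cartesian graph.

\begin{theorem}\label{thm:grid}
There is a constant $c>0$ such that
$$c\,N^{1/162}\le\kappa(Q_N)\le2\sqrt{2N}-1\qquad\text{for all }N\ge2 .$$
\end{theorem}

We begin with the standard bound
\begin{equation}\label{eq:gridh}
h(Q_N)\ge2/N .
\end{equation}
To verify it, join every ordered pair of vertices by the path which runs first horizontally and then vertically. Each edge lies on at most $N^3/2$ of these paths, so $2|A|(N^2-|A|)\le P(A)N^3/2$.

Next we transfer solutions between grids. We use the piecewise affine fields familiar from the continuous anisotropic problem \cite{KS,LMM}. Consider a row of $a$ consecutive vertices, and prescribe inward values $\beta,\beta'$ of an edge function on the two edges at its ends. A missing edge at the boundary of the grid counts as an edge with value $0$. Linear interpolation along the row contributes $(\beta+\beta')/a$ to the divergence at each of its vertices, and uses values of modulus at most $\max\{|\beta|,|\beta'|\}$. If one inward value is prescribed on each side of a rectangle, then doing this in all rows and columns gives constant divergence on the rectangle. We refer to both operations as \emph{interpolation}.

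Let $M\ge N$ and $a=\lfloor M/N\rfloor$. Cut $Q_M$ by horizontal and vertical lines into blocks $B_v$, indexed by the vertices $v$ of $Q_N$, with side lengths $a$ or $a+1$. For a function $u$ on $Q_N$ let $\hat u=u(v)/a$ on $B_v$. For an edge function $H$ on $Q_N$ let $\hat H=H(v,w)$ on all edges from $B_v$ to $B_w$, and interpolate inside the blocks.

\begin{lemma}\label{lem:lift}\leavevmode
\begin{enumerate}
\item If $N$ divides $M$, then $T(\hat g)=T(g)$ for every $g$ on $Q_N$.
\item If $M\ge2N^2$, then $1+\kappa(Q_M)\ge\frac12(1+\kappa(Q_N))$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $H\in\B_{1,u}$, then $\hat H\in\B_{1,\hat u}$ and
$$\|\dv\hat H-\widehat{\dv H}\|_\infty\le4\Bigl(\frac1a-\frac1{a+1}\Bigr)\le\frac4{a^2}.$$
If $N$ divides $M$, the left-hand side vanishes. Then $S_t\hat g=\widehat{S_tg}$, and item 1 follows.

For item 2 let $g=\dv Z$ with $Z\in\B_1$, and put $f=\dv\hat Z$. The difference $d=S_tf-\widehat{S_tg}$ satisfies
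$$d'=-\dv(H_1-H_2)+r,\qquad\|r\|_\infty\le4/a^2,\qquad\|d(0)\|_\infty\le4/a^2,$$
where $H_1\in\B_{1,S_tf}$ and $H_2\in\B_{1,\widehat{S_tg}}$. Apply item 3 of Lemma \ref{lem:basic} with $\psi$ the indicator function of $[\max d,\infty)$. With Remark \ref{rem:ae} this gives $(\max d)'\le4/a^2$ almost everywhere. The same holds for $-d$, so $\|d(t)\|_\infty\le4(1+t)/a^2$.

Now take $t=T(f)$. Then $\|S_tg\|_\infty=a\|d(t)\|_\infty\le4(1+t)/a$. On the other hand, \eqref{eq:supdecay} and \eqref{eq:gridh} show that $\|S_tg\|_\infty\ge2(T(g)-t)/N$. Since $a\ge2N$, we get $T(g)-t\le1+t$. Thus $1+T(g)\le2(1+T(f))\le2(1+\kappa(Q_M))$.
\end{proof}

The key step is that the flow on a finer grid can produce any prescribed coarse image from a datum of smaller norm.

\begin{proposition}\label{prop:amp}
Let $L=5048$, $N\ge2$ and $M=LN$. For every $g\in\partial J(0)$ on $Q_N$ there is a function $f$ of mean zero on $Q_M$ such that
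$$\|f\|_*\le\frac9{10}\qquad\text{and}\qquad S_{1/3}f=\hat g .$$
\end{proposition}
This is proved in the appendix.

\begin{proof}[Proof of Theorem \ref{thm:grid}]
The upper bound follows from Theorem \ref{thm:upper}, \eqref{eq:gridh} and $\Delta\le4$.

The function $f$ in Proposition \ref{prop:amp} satisfies $T(f)\ge T(\hat g)=T(g)$. Hence $\kappa(Q_{LN})\ge\frac{10}9\kappa(Q_N)$. As $(10/9)^{81}>L$, induction gives
$$\kappa(Q_{2L^k})\ge(10/9)^k\ge L^{k/81},\qquad k\ge0 .$$
For $M\ge8$ let $k$ be the largest integer with $8L^{2k}\le M$. By item 2 of Lemma \ref{lem:lift},
$$2\kappa(Q_M)\ge1+\kappa(Q_M)\ge\frac12L^{k/81}\ge\frac12\Bigl(\frac M{8L^2}\Bigr)^{1/162}.$$
For $M<8$ it suffices that $\kappa(Q_M)\ge1$.
\end{proof}

\section{Conclusion}
The universal minimality of the ROF minimizer passes to the TV flow once time is dilated by the delay $\kappa(G)$. No smaller factor works, not even for a single strictly convex $\varphi$. The worst delay among graphs with $\Delta/h\le\rho$ is exactly $2\sqrt\rho-1$ for every $\rho>2$. In particular the delay stays bounded on expanders, whereas on pixel grids it grows like a power of the image size.

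We have not determined the optimal exponents in terms of size alone. For $Q_N$ our bounds have exponents $1/162$ and $1/2$, and for the worst graphs with $n$ vertices they have exponents $0.47$ and $1$.

\appendix
\section{Appendix: TV flow on a refined Cartesian graph}
Here we prove Proposition \ref{prop:amp}. Write $g=\dv Z$ with $Z\in\B_1$, so that $\|g\|_\infty\le4$. Put $\ell=5040$. Then $L=\ell+8$, and $3$ divides $\ell$. Starting from $\hat g$, we construct an exact solution backwards in time. A fine pattern appears along the sides of the blocks and forces a net flux between them which cancels a part of $Z$.

\subsubsection*{The cells}
Divide every $L\times L$ block into a central $\ell\times\ell$ \emph{core}, four $4\times4$ \emph{corners} and four \emph{strips} of size $4\times\ell$ or $\ell\times4$. A strip consists of $\ell$ parallel \emph{rods}. These are paths with four vertices, leading from the core to a side of the block. A strip is \emph{outer} if this side lies on the boundary of the grid, and \emph{inner} otherwise. Edges between different blocks are called \emph{wall edges}. Each of them joins two rods or two corners.

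Every strip receives a number $\sigma\in\{\pm1\}$. For outer strips $\sigma=1$. For the strip of $B_v$ facing $B_w$ we take $\sigma=\sigma_{vw}$, chosen so that
\begin{equation}\label{eq:sigma}
\sigma_{vw}=-\sigma_{wv},\qquad\sigma_{vw}Z(v,w)\le0 .
\end{equation}
Colour the blocks like a chessboard. Go around the white blocks clockwise and around the black ones anticlockwise. Two strips facing each other are then traversed in the same direction. In this direction, split each strip into \emph{triples} of consecutive rods, and give the rods of each triple the signs
$$1,\quad\sigma,\quad-1 .$$
The two rods of sign $\sigma$ in a triple form a \emph{wide cell}. The remaining rod, of sign $-\sigma$, is a \emph{thin cell}. Cores and corners are cells as well. Consecutive cells of a strip have opposite signs, and each corner borders on one positive and one negative rod of its block.

\subsubsection*{The edge functions}
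Let $b$ assign values $\pm1$ antisymmetrically to the wall edges, with equal values on the four parallel edges between two corners. We extend $b$ to an edge function $H_b\in\B_1$ whose divergence is constant on each cell.

An edge between two different cells of one block has an end in a rod. In the direction into that rod, let $H_b$ equal the sign of the rod. This is consistent when both ends lie in rods. It remains to define $H_b$ inside the cells. Below, $\beta,\beta_1,\beta_2$ denote the inward values of $b$, read as $0$ at the boundary of the grid.

On a thin cell of sign $\varepsilon$ we interpolate along the rod. Its two long sides contribute $2\varepsilon$, and so
\begin{equation}\label{eq:thin}
\dv H_b=2\varepsilon+\frac{\varepsilon+\beta}4,\qquad2\le\varepsilon\dv H_b\le\frac52 .
\end{equation}
On a wide cell of sign $\varepsilon$ we interpolate along both rods, and put $(\beta_1-\beta_2)/8$ on the four edges from the first rod to the second. Then
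\begin{equation}\label{eq:wide}
\dv H_b=\frac{5\varepsilon}4+\frac{\beta_1+\beta_2}8,\qquad1\le\varepsilon\dv H_b\le\frac32 .
\end{equation}
On a corner we interpolate in rows and columns. The contributions of the two adjacent rods cancel, so that
\begin{equation}\label{eq:corner}
\dv H_b=\frac{\beta_1+\beta_2}4 .
\end{equation}

Finally consider a core. Each triple is attached to three consecutive vertices $a_1,a_2,a_3$ of the boundary cycle of the core, where the inward values are $-1,-\sigma,1$. Put $2/3$ on every edge of this cycle, in the direction of traversal. This has no divergence. For each triple add $\sigma/3-1$ on $(a_1,a_2)$ and $-\sigma/3-1$ on $(a_2,a_3)$. The resulting values on the cycle have modulus at most $2/3$. Their effect on the divergence is the same as replacing each of the three inward values by $-\sigma/3$. Now add, on the edges inside the core, the interpolation of these constant inward values. It has modulus at most $1/3$. Thus $|H_b|\le1$ in the core, and there
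\begin{equation}\label{eq:core}
\dv H_b=-\frac1{3\ell}\sum\sigma ,
\end{equation}
with the sum taken over the four strips of the block.

\subsubsection*{The backward evolution}
We single out one assignment $b^*$. On edges from a corner of $B_v$ to a corner of $B_w$, let $b^*$ be the sign of $g(w)-g(v)$, with an arbitrary choice of $\pm1$ in case of equality. For wall edges between rods, name the two blocks so that $\sigma_{vw}=1$, and use the following table.
\begin{center}
\begin{tabular}{c|c|c|c}
position in the triple&cell in $B_v$&cell in $B_w$&$b^*$ from $B_v$ to $B_w$\\\hline
1&wide, positive&thin, positive&$1$\\
2&wide, positive&wide, negative&$-1$\\
3&thin, negative&wide, negative&$1$
\end{tabular}
\end{center}
Write every wall edge as $(p,q)$ with $b^*(p,q)=1$. For an edge between rods, \eqref{eq:thin} and \eqref{eq:wide} imply
\begin{equation}\label{eq:gap}
\dv H_b(q)-\dv H_b(p)\ge\frac12\qquad\text{for every }b.
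\end{equation}
For an edge between corners we have $\hat g(q)\ge\hat g(p)$. Moreover, \eqref{eq:corner} gives $\dv H_b(q)\ge0\ge\dv H_b(p)$ whenever $b(p,q)=1$.

Define $x(t)$ by
$$x(0)=\hat g,\qquad x'(t)=\dv H_{b(t)},\qquad b(t)(p,q)=\begin{cases}-1,&x(t)(q)<x(t)(p),\\ \phantom{-}1,&x(t)(q)\ge x(t)(p).\end{cases}$$
By the preceding observations, edges between corners keep the value $1$. An edge between rods switches at most once, from $-1$ to $1$. Hence $x$ is well defined, consists of finitely many affine pieces, and is constant on each cell. Since $|\hat g(q)-\hat g(p)|\le8/L$, \eqref{eq:gap} shows that
\begin{equation}\label{eq:switch}
b(t)=b^*\qquad\text{for }t\ge16/L .
\end{equation}

We claim that $H_{b(t)}\in\B_{1,x(t)}$. Inside a cell only the bound $|H_{b(t)}|\le1$ is required. On wall edges the sign condition holds by the definition of $b(t)$. Within a block, $x(0)$ is constant. By \eqref{eq:thin}--\eqref{eq:core}, we have $x'\ge1$ on positive rods, $x'\le-1$ on negative rods and $|x'|\le1/2$ elsewhere. So for $t>0$ a positive cell lies above all adjacent cells of its block, and a negative cell lies below them. This is the sign condition on the remaining edges.

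Consequently $t\mapsto x(1/3-t)$ solves \eqref{eq:flow} on $[0,1/3]$. The function $f=x(1/3)$ has mean zero and satisfies $S_{1/3}f=\hat g$.

\subsubsection*{The norm of the datum}
Let $g^\circ$ equal $g(v)/\ell$ on the core of $B_v$, and $0$ outside the cores. We split $f$ into three terms of mean zero,
\begin{equation}\label{eq:split}
f=\Bigl(g^\circ+\frac13\dv H_{b^*}\Bigr)+(\hat g-g^\circ)+\dv\int_0^{1/3}\bigl(H_{b(t)}-H_{b^*}\bigr)\,dt .
\end{equation}
By \eqref{eq:switch}, the third term has norm at most $32/L$.

For the first term define an edge function $F$ as follows. Along every rod in the strip of $B_v$ facing $B_w$, including the edges at both of its ends, let $F=Z(v,w)+\sigma_{vw}/9$ in the direction of $B_w$. Along the rods of outer strips interpolate between $1/9$ on the edge leaving the core and $0$ at the boundary of the grid. Interpolate inside the cores, and set $F=0$ on all other edges. By \eqref{eq:sigma}, $\|F\|_\infty\le8/9$.

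Consider the remainder $r=g^\circ+\frac13\dv H_{b^*}-\dv F$. It vanishes on the cores by \eqref{eq:core}, and it equals $(\beta_1+\beta_2)/12$ on the corners. In an inner strip, the table shows that $\beta=\varepsilon$ for thin cells and $\beta_1+\beta_2=0$ for wide cells. Also, $\dv F$ is $0$ on inner strips and $1/36$ on outer strips. Thus $r$ takes the following values.
\begin{center}
\begin{tabular}{c|c|c}
&wide cell&thin cell\\\hline
inner strip&$5\sigma/12$&$-5\sigma/6$\\
outer strip&$7/18$&$-7/9$
\end{tabular}
\end{center}
So $r$ sums to zero on every path of three vertices running across a triple. On such a path it is the divergence of a function on the two edges of the path, of modulus at most $5/6$. On the corners, $r$ is the divergence of the function which equals $b^*/3$ between corners, vanishes between corners and rods, and is interpolated inside the corners. Altogether $r=\dv Y$, where $\|Y\|_\infty\le5/6$ and the supports of $Y$ and $F$ are disjoint. Therefore
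$$\Bigl\|g^\circ+\frac13\dv H_{b^*}\Bigr\|_*\le\|F+Y\|_\infty\le\frac89 .$$

For the second term, note that omitting the terms $\sigma_{vw}/9$ and $1/9$ in the definition of $F$ shows $\|g^\circ\|_*\le1$. Hence $\|(L/\ell)g^\circ-g^\circ\|_*\le8/\ell$. Use coordinates $(i,j)\in\{1,\dots,L\}^2$ in $B_v$. Let $\omega(i)=L/\ell$ for $5\le i\le\ell+4$, and $\omega(i)=0$ otherwise. Then, on $B_v$,
$$\hat g-\frac L\ell\,g^\circ=\frac{g(v)}L\bigl(1-\omega(i)\bigr)+\frac{g(v)}L\,\omega(i)\bigl(1-\omega(j)\bigr).$$
The sequence $1-\omega$ has sum zero, and its partial sums lie in $[-4,4]$. Summing the first term along rows and the second along columns, we write the left-hand side as the divergence of an edge function inside $B_v$ of modulus at most $16/\ell$. Thus $\|\hat g-g^\circ\|_*\le24/\ell$.

Inserting the three estimates in \eqref{eq:split} gives
$$\|f\|_*\le\frac89+\frac{24}\ell+\frac{32}L\le\frac89+\frac{56}{5040}=\frac9{10},$$
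which completes the proof of Proposition \ref{prop:amp}.\qed

\end{document}
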